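# The Price of a Violated Clause: A Square-Root Law for WalkSAT on Markov Logic Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MAP inference in Markov Logic Networks runs WalkSAT on formulas that usually cannot be fully satisfied. The analysis behind the Tuffy system shows that $k$ components, each with an unavoidable violation, can force $2^{\Omega(k)}$ flips. We ask how much $k$ unavoidable violations can cost on $n$ atoms, and answer this for each kind of binary rule. (1) For equivalences, the pure random walk with restarts has worst-case time $2^{\Theta(\sqrt{kn})}$, up to polynomial factors. The upper bound holds for all graphs and weights, and the lower bound holds on unweighted forests of degree three. Without restarts, the exponent grows by at most logarithmic factors. (2) Any fixed proportion of greedy moves destroys this law: one violation can then cost $2^{\Omega(n/\log n)}$. (3) For exclusions the worst case is $2^{\Theta(k)}$, while for implications it is $2^{\Theta(n)}$ already at $k=1$. The three binary rules in Tuffy's running example thus fall into three different regimes.

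## 1. INTRODUCTION

A Markov Logic Network (MLN) is grounded into weighted clauses, and a local search then looks for an assignment of least cost. In their paper on Tuffy, Niu, Ré, Doan and Shavlik [1] identified a weakness of WalkSAT in this role. A clause that is violated at the optimum keeps being selected, so the search keeps damaging parts that it has already solved. They turned this into a lower bound [1, Thm. 3.1] whose exponent is at most the number of components with an unavoidable violation.

That bound charges each violation a constant factor. But the damage done by one violation can travel through a large component, and more is produced before it is repaired. We ask: *if an optimum violates only $k$ constraints, how long can WalkSAT take?*

The running example of [1] suggests where to look. Once evidence is substituted, it grounds to unit clauses and three kinds of binary constraint. Rule $F_1$ (one category per paper) gives exclusions, rule $F_2$ (common author) gives equivalences, and rule $F_3$ (citation) gives implications. When $k=0$, the pure random walk solves all three in $O(n^2)$ expected flips [2]. Table 1 shows what happens when $k\ge1$.

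| Rule | Constraint | Pure random walk | With greedy moves |
|---|---|---|---|
| $F_1$ | $\neg u\vee\neg v$ | $2^{\Theta(k)}$ | $2^{\Theta(k)}$ |
| $F_2$ | $u\leftrightarrow v$ | $2^{\Theta(\sqrt{kn})}$ | between $2^{\Omega(n/\log n)}$ and $2^n$ |
| $F_3$ | $u\to v$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |

**Table 1: Worst-case expected time under the best restart policy, up to polynomial factors, for $1\le k\le n/8$. Unit clauses are allowed in every row.**

*Related Work.* Rigorous analyses of WalkSAT mostly concern satisfiable formulas. They cover 2-CNF [2], short tries with restarts [3], and random 2-CNF [4]. Istrate, Bonchiş and Marin [5] use particle systems to analyze satisfiable XOR formulas. Gao, He and Jiang [6] construct satisfiable 3-CNF formulas with $m$ clauses on which the walk takes $2^{\Theta(\sqrt m)}$ flips. Their square root describes one family, whereas ours is the worst case over a whole class. We know of no earlier subexponential guarantee for the walk on all nearly satisfiable systems of equivalences.

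On equivalences and inequivalences the walk is a form of the voter or antivoter model [7, 8], and the effect of one stubborn voter on a lattice was studied in [9]. We borrow three tools from that field: duality with coalescing walks [10], the cluster-size martingale (see [11]), and Arratia's negative correlation argument [12]. Our exclusion bound is in the spirit of parameterized analyses of evolutionary algorithms for vertex cover [13, 14]. Dedicated algorithms solve unweighted 2-CNF instances in time $2^{O(k)}\mathrm{poly}(m)$ [15], so our lower bounds concern WalkSAT and not the underlying problem.

*Contributions and Outline.*

- In Section 3.1, we prove that a short try solves any system of equivalences, inequivalences and units with probability at least $\frac12e^{-10\sqrt{kn}}$. We also bound the time of a single unlimited try.
- In Section 3.2, we construct trees that match this exponent under every restart policy.
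- In Section 3.3, we show that greedy moves make the worst case nearly exponential.
- In Section 3.4, we settle the remaining binary rules.

Section 4 draws consequences for partitioning. All proofs are in the appendices.

## 2. PRELIMINARIES

### 2.1 Instances

An *instance* has $n$ Boolean atoms and a multiset of $m$ constraints with positive weights. A constraint is a *unit* $x_u=b$ or a relation on two distinct atoms. The *cost* of an assignment is the total weight that it violates. The instance has *frustration at most $k$* if some optimal assignment violates at most $k$ constraints. We assume $1\le k\le m$.

Up to the order of the arguments, five nontrivial binary relations are not conjunctions of units: $\neg u\vee\neg v$, $u\vee v$, $u=v$, $u\ne v$ and $u\to v$. A *parity instance* uses only $=$, $\ne$ and units. An MLN stores a parity constraint as two clauses of equal weight. At most one of the two is violated at any time, so treating them as one constraint does not change the search.

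### 2.2 Search

A *try* of WalkSAT with noise $p\in(0,1]$ starts from a uniformly random assignment and repeatedly selects a uniformly random violated constraint. With probability $p$ it flips a uniformly random atom of that constraint. Otherwise it makes a *greedy move*, flipping the atom of the constraint that gives the lowest cost, with ties broken at random. Algorithm 1 of [1] has $p=1/2$. The case $p=1$ is the *pure walk*.

A *restart policy* decides, possibly adaptively, when to begin a new try. A *step* is a flip or the start of a try. Since WalkSAT keeps the best assignment it has seen, we count steps until the first visit to an optimum. Restarting at every step takes at most $2^n$ expected steps.

*Problem Description.* For each binary relation, we seek the worst-case expected number of steps on instances of frustration at most $k$ built from that relation and units. Implied constants may depend on $p$.

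## 3. THE COST OF FRUSTRATION

### 3.1 A Square-Root Upper Bound

**THEOREM 3.1.** *On every parity instance of frustration at most $k$, a try of the pure walk visits an optimum within $12mn$ flips with probability at least $\frac12e^{-10\sqrt{kn}}$.*

The length of the try does not depend on $k$, and nothing is assumed about degrees or weights. For example, suppose a graph is $o(n)$ edges from bipartite. Then moving a random endpoint of a random uncut edge, with restarts, finds a maximum cut in time $2^{o(n)}$.

The proof is in Appendix B.2. It traces the value of each atom backwards in continuous time. The traces merge, and after time $T$ only $O(n/\sqrt T)$ remain. The try succeeds if these start from correct values and avoid the $k$ violated constraints, whose total exposure is $O(k\sqrt T)$. The two terms balance at $T\approx n/k$.

The bound of [1] concerns one unlimited try, which cannot rely on a lucky start. The law survives in that setting too.

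**THEOREM 3.2.** *Let $M=m+n$. On every parity instance of frustration at most $k$, from every initial assignment, the pure walk without restarts reaches an optimum in an expected number of flips at most*
$$\exp\Big(O\big(\sqrt{kn\log M}+k\log^2M\big)\Big).$$

Here the remaining traces must be steered into one another. Appendix B.3 schedules these meetings on an arbitrary graph.

### 3.2 A Matching Lower Bound

**Example 1** Let $D=2^h$ with $h\ge1$. In a complete binary tree of height $h$, replace each edge at level $i=1,\dots,h$ by a path, called a *segment*, with $\ell_i=\max(1,4^i/D)$ edges. The result has between $D^2$ and $2D^2$ vertices. Put an equivalence on every edge and the two units $x_z=0$ and $x_z=1$ on the root $z$, all with weight one. The optima are the two constant assignments, and each violates one constraint.

Short segments near the root let damage escape quickly, and long segments near the leaves let it persist. Together they keep about $D$ separate errors alive.

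**THEOREM 3.3.** *There is a constant $c>0$ with the following property. For $1\le k\le n/8$, there is an $n$-atom instance, made of $k$ copies of Example 1 and isolated atoms, on which the pure walk under any restart policy finds an optimum within $N$ steps with probability at most $eN^2e^{-c\sqrt{kn}}$.*

The proof is in Appendix B.4. Negating the atoms at odd depth gives the same result for inequivalences.

### 3.3 The Effect of Greedy Moves

One might expect greedy moves to help repair damage. With suitable weights they instead carry it away from its source and trap it.

**THEOREM 3.4.** *For every $p\in(0,1)$ there are $n$-atom instances of frustration one, made of weighted paths of equivalences and two units, on which every restart policy needs $2^{\Omega(n/\log n)}$ expected steps.*

The proof is in Appendix B.5. It combines components that are unlikely to be optimal early with one that is unlikely to be optimal late.

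### 3.4 Exclusions and Implications

**THEOREM 3.5.** *Fix $p\in(0,1]$. On exclusions and units with frustration at most $k$, WalkSAT reaches an optimum from any assignment in $2^{O(k)}n^2$ expected flips. For $k\le n/3$, some such instances need $2^{\Omega(k)}$ expected steps under every restart policy.*

Negating all atoms gives the same result for $u\vee v$. Implications lie at the other extreme.

**Example 2** Take atoms $a,a',s,t,b_1,\dots,b_\ell$, where $\ell=n-4$, and the following constraints of weight one:
$$a,\quad a',\quad a\to s,\quad a'\to s,\quad s\to b_i,\quad b_i\to t,\quad \neg t .$$
If $t$ is false, two constraint-disjoint chains must each contain a violation. So the unique optimum makes all atoms true and violates only $\neg t$.

**THEOREM 3.6.** *For every $p\in(0,1]$ and every restart policy, WalkSAT needs $2^{\Omega(n)}$ expected steps on Example 2.*

The proofs are in Appendices B.6 and B.7. Deleting the single unit $\neg t$ brings the pure walk back to $O(n^2)$ flips.

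## 4. CONSEQUENCES FOR PARTITIONING

*Across components.* On the forest of Theorem 3.3, solving the components separately with the pure walk takes $2^{O(\sqrt{n/k})}\mathrm{poly}(n)$ steps, by Theorem 3.1. Once $k$ exceeds an absolute constant, component awareness therefore gains a factor $2^{\Omega(\sqrt{kn})}$, up to polynomial factors. The gap certified by [1, Thm. 3.1] is at most $2^k$. Theorem 3.1 also shows that the order of our exponent is the largest possible against the restarted pure walk on parity instances.

*Within a component.* Niu et al. argue informally that conditioning on a few boundary atoms can help in a connected network [1, Ex. 2]. Example 1 proves this with one atom. Fixing the root leaves a satisfiable 2-CNF, so the time of the pure walk drops from $2^{\Omega(\sqrt n)}$ to $O(n^2)$.

## 5. CONCLUSION

The price of an unavoidable violation depends on how the surrounding rule transports damage. For the pure walk, the exponent is $k$ for exclusions, $\sqrt{kn}$ for equivalences and $n$ for implications. We do not know whether the factor $\sqrt{\log M}$ in Theorem 3.2 or the factor $\log n$ in Theorem 3.4 can be removed. We also leave open the case of instances that mix exclusions with equivalences.

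# APPENDIX

## A. MATERIAL FOR PRELIMINARIES

Give each constraint an independent Poisson clock of rate 2. When the clock of a violated constraint rings, make a WalkSAT flip in that constraint. The resulting process $X_t$ has a try as its jump chain, and distinct components evolve independently.

**LEMMA A.1.** *Suppose every assignment violates at least $k\ge1$ constraints, and every optimum violates exactly $k$. Suppose that, from a uniform start, $\Pr[X_t\text{ is optimal}]\le\varepsilon$ for all $t$. Then any restart policy succeeds within $N$ steps with probability at most $eN^2\varepsilon$.*

PROOF. Let $\theta=2k/N$ and $W=\int_0^\infty e^{-\theta t}\mathbf 1[X_t\text{ is optimal}]\,dt$. Then $\mathbf EW\le\varepsilon N/(2k)$. Given the jump chain, the holding times are independent exponentials of rate at least $2k$, with equality at an optimum. If the chain reaches an optimum in fewer than $N$ flips, the conditional mean of $W$ is at least
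$$\Big(\frac{2k}{2k+\theta}\Big)^{N-1}\frac1{2k+\theta}\ \ge\ \frac1{2ek}.$$
So this event has probability at most $eN\varepsilon$. Take a union bound over the first $N$ tries. □

**LEMMA A.2.** *Fix an instance in which some possible flip leads from each optimum to a non-optimum. From a uniform start, $\sup_t\Pr[X_t\text{ is optimal}]<1$.*

PROOF. For $t\le1$, with probability bounded below the start is not optimal and no clock rings. For $t>1$, whatever $X_{t-1}$ is, with probability bounded below either no ring or one suitable ring leaves $X_t$ non-optimal. □

## B. MATERIAL FOR THE MAIN RESULTS

### B.1 Lineages

Consider the pure walk on a parity instance. Fix an optimum $\sigma$ that violates at most $k$ constraints. Call these constraints *bad* and the others *good*. Any assignment that satisfies all good constraints is optimal. In the coordinates $y=x\oplus\sigma$, the dynamics is as follows.

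- A good parity constraint on $\{u,v\}$ performs $y_u:=y_v$ at rate 1 and $y_v:=y_u$ at rate 1.
- A good unit on $u$ performs $y_u:=0$ at rate 2.
- When a bad constraint rings, draw the atom that it would flip and put a *mark* there, whether or not the constraint is violated.

Marks at $v$ form a Poisson process of integer rate $\lambda_v$, independent of the good events, and $\sum_v\lambda_v\le2k$.

Let $G$ be the multigraph of good parity constraints, with an extra vertex $o$ joined to $u$ once for each good unit on $u$. From a time $T$, trace a *lineage* backwards from each atom. It jumps from $u$ to $v$ at an event $y_u:=y_v$. It jumps from $u$ to $o$, and stops, at an event $y_u:=0$. Lineages are coalescing random walks [10].

A lineage is *live* unless it has reached $o$ or is the only lineage left in a component of $G$ that avoids $o$. Let $A_s$ be the set of positions of live lineages at backward time $s$. We use the following fact.

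(∗) *If no live lineage meets a mark up to backward time $T$, and initially $y=0$ on $A_T$, then $X_T$ is optimal.*

Indeed, at time $T$ the vector $y$ is then constant on each component of $G$ and zero on the component of $o$.

**LEMMA B.1.** *For every atom $v$ and $s>0$, $\Pr[v\in A_s]\le3/\sqrt s$.*

PROOF. Assume $s\ge1$. Consider the set of atoms whose lineage is at $v$ at backward time $s$. Reading the events forwards, this set has the law of $\xi_s$, where $\xi_0=\{v\}$ and $\xi$ evolves as follows. Across each boundary edge between atoms, it gains an atom at rate 1 and loses one at rate 1. It also loses an atom at rate 2 per good unit on that atom.

We have $v\in A_s$ exactly when the set is neither empty nor a whole component avoiding $o$. These two situations are absorbing. In all others, $|\xi|$ steps down at a rate $d\ge1$ and up at a rate at most $d$.

Let $L=\lceil\sqrt s\rceil$. Since $|\xi|$ is a supermartingale, it reaches $L$ with probability at most $1/L$. The function $\phi(j)=j(2L-j)$ is nonnegative and increasing on $[0,L]$, with second difference $-2$. So $\phi(|\xi|)$ has drift at most $-2$ until absorption or size $L$, and the expected time until then is at most $\phi(1)/2\le L$. Hence $\Pr[v\in A_s]\le1/L+L/s\le3/\sqrt s$. □

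Let $\Lambda_T=\int_0^T\sum_{v\in A_s}\lambda_v\,ds$. Given the good events, live lineages avoid all marks with probability $e^{-\Lambda_T}$. For every $\beta\ge0$, Jensen's inequality and Lemma B.1 give
$$\mathbf E\,e^{-\Lambda_T-\beta|A_T|}\ \ge\ \exp\big(-12k\sqrt T-3\beta n/\sqrt T\big).\tag{1}$$

### B.2 Theorem 3.1

PROOF. A uniform start has $y=0$ on $A_T$ with conditional probability $2^{-|A_T|}$. Apply (∗) and (1) with $\beta=\ln2$ and $T=n\ln2/(4k)$. Then $X_T$ is optimal with probability at least $e^{-12\sqrt{kn\ln2}}\ge e^{-10\sqrt{kn}}$.

The number of rings by time $T$ is Poisson with mean $2mT\le0.35mn$. It exceeds $12mn$ with probability at most
$$e^{0.35(e-1)mn-12mn}\le e^{-11mn}\le\tfrac12e^{-10\sqrt{kn}}.$$
Subtracting gives the theorem. □

### B.3 Theorem 3.2

In the next lemma we treat $o$ as an ordinary vertex, with rate 2 in both directions along each of its edges. All jump rates are then symmetric. A true lineage is such a walk stopped on its first visit to $o$.

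**LEMMA B.2.** *Let $H$ be a component of $G$ with $K=\sum_{v\in H}\lambda_v\ge1$. Let $r\in H$ and $A\subseteq H$. There is a time $T\le M^{O(1)}$ such that, with probability at least $M^{-O(|A|+K\log M)}$, the coalescing walks from $A$ meet no mark up to $T$ and are all at $r$ at time $T$.*

PROOF. Divide all rates by $2m$. The total rate of jumps and marks at a vertex is then at most 1, and each positive jump rate is at least $1/(2M)$. Let $q_t(u,v)$ be the probability that one walk from $u$ is at $v$ at time $t$ and has met no mark. This is a symmetric, positive semidefinite contraction semigroup, so $q_t(u,u)$ is nonincreasing in $t$.

*Step 1: Plans.* A *plan* starts finitely many tokens at time 0, including one on each vertex of $A$. Tokens make moves from $(u,s)$ to $(v,t)$, where $s\le t$. Tokens at the same point $(v,t)$ may merge. The plan ends with one token at $(r,T)$. Its *weight* is the product of $q_{t-s}(u,v)$ over all moves. We claim that the probability in the lemma is at least the weight of any plan.

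Let $F_s(S)$ be the probability of success when the walks start from the set $S$ at time $s$. It is nonincreasing in $S$. Coalescing walks can be obtained from independent walks by deleting one of any two that meet. Therefore
$$F_s(\{u_1,\dots,u_j\})\ge\sum_{v_1,\dots,v_j}F_t(\{v_1,\dots,v_j\})\prod_iq_{t-s}(u_i,v_i).$$
Apply this between consecutive times at which a move ends. Keep only the terms in which the tokens ending a move are at their prescribed vertices, and drop duplicates when tokens merge. The sums over the other tokens collapse by the semigroup property. This proves the claim.

*Step 2: Hops.* Let $Z=\{r\}\cup\{v\in H:\lambda_v>0\}$, so $|Z|\le K+1$. By the commute-time identity, crossing an edge takes expected time at most $2M|H|$. Hence a walk from any $u$ reaches $Z$ in expected time at most $2M^3$. It meets no mark before then.

By Markov's inequality and pigeonholing, for $u\notin Z$ there are $\gamma(u)\in Z$ and an integer $1\le t_u\le4M^3$ such that the walk first enters $Z$ at $\gamma(u)$ during $(t_u-1,t_u]$ with probability at least $1/(8M^4)$. It then stays there unmarked until $t_u$ with probability at least $1/e$. For $u\in Z$, put $\gamma(u)=u$ and $t_u=1$. In both cases,
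$$q_{t_u}(u,\gamma(u))\ge1/(8eM^4).$$
Also, $q_1(u,v)\ge1/(2eM)$ for adjacent $u,v$.

Let $\eta=M^{-C}$ for a large constant $C$. A *hop* from $u$ to $v$ is a move of integer duration $1\le t\le9M^3$ with $q_t(u,v)\ge\eta$. Hops are reversible, and $u$ is one hop from $\gamma(u)$. Each edge $uv$ gives a hop from $\gamma(u)$ to $\gamma(v)$ of duration $t_u+1+t_v$. Since $H$ is connected, these hops connect $Z$.

Traverse a spanning tree of these hops, starting from $r$. Add one detour from $\gamma(u)$ to $u$ and back, for a vertex $u$ with the largest $t_u$. This is a closed *tour* of $O(K)$ hops that visits all of $Z$. Its duration $P$ satisfies $\max_ut_u\le P\le M^{O(1)}$. Label each stop by its *position*, the duration of the tour up to that stop.

Hops also allow waiting. If $j$ consecutive hops lead from $u$ to $v$ in total duration $d$, then
$$q_s(u,u)\ge q_{2d}(u,u)\ge q_d(u,v)^2\ge\eta^{2j}\qquad\text{for all }s\le2d.\tag{2}$$

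*Step 3: Merging along the tour.* An *$i$-block* is an interval $[a2^i,(a+1)2^i)$, with $a$ an integer, that contains a position. Its *head* is its least position. Let $I=O(\log M)$ be the least integer with $2^I>P$, and put $T_i=3(2^i-1)$.

Start one token at each position. Phase $i=0,\dots,I$ runs from $T_i$ to $T_{i+1}$ and begins with one token at the head of each $i$-block. Each token does the following.

1. It hops forward to the last position of its block, in time less than $2^i$.
2. It hops back to the head of the enclosing $(i+1)$-block, in time less than $2^{i+1}$.
3. It waits until $T_{i+1}$, and merges with the other token at that head, if there is one.

In each phase, items 1 and 2 use each hop of the tour at most three times in total. For item 3, apply (2) to the hops that follow the head on the periodically repeated tour, taking them until their duration reaches $2^{i+1}$. Since $2^{i+1}\le4P$, these hops lie in the first five laps. A hop starting at position $x$ is used only by heads in $(x-2^{i+1},x]$. There are at most two such heads, each with at most two tokens.

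Thus each phase has weight at least $\eta^{O(K)}$. Every vertex of $Z$ is visited in every phase, and one token remains at $r$ at time $T=T_{I+1}\le12P$.

*Step 4: Attaching $A$.* The token from $u\in A$ hops to $\gamma(u)$, arriving at time $t_u$. Let $i$ be least with $T_i\ge t_u$, so $1\le i\le I$. A tour token visits $\gamma(u)$ in phase $i$, which ends at $T_{i+1}=4T_{i-1}+9<13t_u$. Our token waits for it and merges. By (2), applied to six hops between $\gamma(u)$ and $u$, the wait has weight at least $\eta^{12}$.

The whole plan has weight at least $\eta^{13|A|+O(K\log M)}$. □

PROOF OF THEOREM 3.2. Run the lineages to backward time $T'=n\log M/k$ and condition on them. From then on, the components of $G$ are independent.

In each component with a positive mark rate, apply Lemma B.2 to the live lineages, taking $r=o$ if the component contains $o$. In the remaining components, Lemma B.1 and a union bound show that, with probability at least $1/2$, no lineage is live after a further time $36n^2$.

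So for some $T=M^{O(1)}$ and $\beta=O(\log M)$, the probability that $A_T=\emptyset$ and no live lineage meets a mark is at least
$$M^{-O(k\log M)}\,\mathbf E\,e^{-\Lambda_{T'}-\beta|A_{T'}|}\ \ge\ \exp\Big(-O\big(\sqrt{kn\log M}+k\log^2M\big)\Big),$$
by (1). By (∗), this event makes $X_T$ optimal whatever $X_0$ is. Disjoint time windows of length $T$ give independent trials, each with $2mT$ rings in expectation. Wald's identity completes the proof. □

### B.4 Theorem 3.3

Consider one copy of Example 1, with $\nu$ vertices. Values are copied across each edge at rate 1 in each direction. The root is set to 1 at rate 2 and to 0 at rate 2. In this subsection, lineages follow the copying events and are *killed* at either root event.

Let $a_t(v)$ be the probability that a surviving lineage is at $v$ at backward time $t$. Let $J_t$ be the number of kills by time $t$ plus the number of surviving lineages, with merged lineages counted once. Then $J_t$ is nonincreasing, and
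$$\mathbf EJ_t=4\int_0^ta_s(z)\,ds+\sum_va_t(v).$$

**LEMMA B.3.** *From a uniform start, $\Pr[X_t\equiv0]\le\exp(-\frac12\mathbf EJ_t)$.*

PROOF. We adapt Arratia's argument [12]. Let $S_t$ be the set of true atoms. Let $S'_t$ be a set that follows the same copying events but loses the root at both root events. Write
$$f_t(S)=\Pr[S_t=\emptyset\mid S_0=S],\qquad g_t(S')=\Pr[S'_t=\emptyset\mid S'_0=S'].$$
Both are nonincreasing in the set, and $g_t(\{v\})=1-a_t(v)$.

Start the two processes from disjoint sets $S$ and $S'$, using the same clocks. They stay disjoint, and their union evolves like $S_t$. The derivative in $s$ of $\mathbf E[f_{t-s}(S_s)g_{t-s}(S'_s)]$ is the expected sum, over possible events, of the rate times $\Delta f\,\Delta g$. Here $\Delta$ denotes the change caused by the event. An event that changes both sets moves one atom from one set to the other, so $\Delta f\,\Delta g\le0$. Comparing $s=t$ with $s=0$ gives
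$$f_t(S\cup S')\le f_t(S)\,g_t(S').$$

By induction, $f_t(S)\le f_t(\emptyset)\prod_{v\in S}(1-a_t(v))$. The backward equation then gives
$$\tfrac{d}{dt}f_t(\emptyset)=2\big(f_t(\{z\})-f_t(\emptyset)\big)\le-2a_t(z)f_t(\emptyset).$$
Integrating, and averaging over a uniform $S$, we obtain
$$\Pr[X_t\equiv0]\le\exp\Big(-2\int_0^ta_s(z)\,ds\Big)\prod_v\big(1-\tfrac12a_t(v)\big)\le e^{-\mathbf EJ_t/2}.\qquad\square$$

**LEMMA B.4.** *$\mathbf EJ_t=\Omega(D)$, uniformly in $t$.*

PROOF. Let $T=7\nu\le14D^2$. We show that by time $T$ many lineages are killed, while few pairs have met.

*Killing.* On a tree with unit rates, the expected time to cross an edge towards the root equals the number of vertices below that edge. In a level-$i$ segment this is at most $\nu/2^i$. So the root is reached in expected time at most $\nu\sum_i\ell_i/2^i\le3\nu$.

A walk from any vertex spends expected time $1/4$ at $z$ before it is killed. By symmetry of the Green function, a walk from $z$ spends expected time $1/4$ at each vertex, and so lives for $\nu/4$ in expectation. Each lineage is therefore killed by time $T$ with probability at least $1/2$. If $B$ counts the atoms whose lineage is killed by then, $\mathbf EB\ge\nu/2\ge D^2/2$.

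*Meeting.* For a finite chain with symmetric rates and generator $\mathcal L$, use counting measure and put $\mathcal E(f)=\langle f,-\mathcal Lf\rangle$. Let $\tau$ be the hitting time of a set $U$. For any $f$ equal to 1 on $U$, the Dirichlet principle gives
$$\sum_x\Pr\nolimits_x[\tau\le T]\le e\big(\|f\|_2^2+T\mathcal E(f)\big).\tag{3}$$
To see this, let $\psi(x)=\mathbf E_xe^{-\tau/T}$ and $[f,g]=\langle f,g-T\mathcal Lg\rangle$. Since $\psi-T\mathcal L\psi=0$ off $U$, the function $\psi$ is orthogonal in this form to all functions vanishing on $U$. Hence $\sum_x\psi(x)=[\psi,1]=[\psi,\psi]\le[f,f]$, which implies (3).

Fix a segment of length $\ell$. It touches at most four other segments, with lengths between $\ell/4$ and $4\ell$. Let $\varphi$ equal 1 on the segment, fall linearly to 0 along those neighbors, and vanish elsewhere. Then $\|\varphi\|_2^2\le18\ell$ and $\mathcal E(\varphi)\le16/\ell$.

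Apply (3) to two independent unkilled walks, with $f=\varphi\otimes\varphi$ and $U$ the set of pairs of vertices in the segment. The right side is
$$e\big(\|\varphi\|_2^4+2T\|\varphi\|_2^2\,\mathcal E(\varphi)\big)=O(D^2).$$
There are fewer than $2D$ segments, and walks that meet lie in a common segment. Let $Q$ count the ordered pairs of atoms, including equal ones, whose lineages meet by time $T$. Lineages are independent until they meet, so $\mathbf EQ=O(D^3)$.

*Combining.* Let $J$ be the number of kills by time $T$. The $B$ atoms fall into $J$ classes, one per kill, and any two lineages in a class have met. Hence $B^2\le JQ$. By Cauchy–Schwarz, $\mathbf EJ\ge(\mathbf EB)^2/\mathbf EQ=\Omega(D)$. Finally, $J_t\ge J$ for every $t$. □

PROOF OF THEOREM 3.3. By the two lemmas and the symmetry between 0 and 1, one copy is optimal at time $t$ with probability at most $2e^{-\Omega(D)}$. Lemma A.2 handles the finitely many small values of $D$. So this probability is at most $e^{-c'D}$ for an absolute constant $c'>0$.

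Take the largest $D=2^h$ with $2D^2\le n/k$. Then $kD\ge\sqrt{kn/8}$. The $k$ copies are independent, so Lemma A.1 applies with $\varepsilon=e^{-c'kD}$. □

### B.5 Theorem 3.4

PROOF. A *ramp* of length $s$ has atoms $x_1,\dots,x_s$ and equivalences $x_i=x_{i+1}$ of weight $2n-i$. Fix a value $b$. We allow further constraints on $x_s$, and possibly the unit $x_1=b$. Let $Y$ be the number of leading atoms equal to $b$, capped at $s-1$.

Suppose $2\le Y\le s-2$. Flipping $x_Y$ raises the cost and flipping $x_{Y+1}$ lowers it. So $Y$ increases at rate at least $2-p$ and decreases by one at rate $p$. At $Y=1$, it increases at rate at least $p$ and decreases at rate at most $2-p$. At $Y=s-1$, it decreases by one at rate at most 2.

Put $\rho=p/(2-p)<1$ and define the decreasing function
$$r(0)=1,\qquad r(y)=\frac{\rho^{y-1}}{1+\rho(1-\rho)}\quad(y\ge1).$$
It is harmonic for the nearest-neighbor chain with the extreme rates above. Hence $r(Y)$ has drift at most 0 for $1\le Y\le s-2$, and at most $2r(s-2)$ for $Y=s-1$.

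*Early times.* Join the last atoms of two ramps of length $s=\lceil C\log n\rceil$ by an equivalence. Choose a constant $y_0$ with $r(y_0)\le1/8$. With probability $4^{-y_0}$, the first ramp starts with $y_0$ ones and the second with $y_0$ zeros.

For large $C$, optional stopping shows that each of these runs vanishes by time $n$ with probability at most $r(y_0)+2nr(s-2)\le1/4$. So, with constant probability, this satisfiable component is not optimal at any time in $[0,n]$. Take $\lfloor n/(4s)\rfloor$ copies. For $t\le n$, all are optimal with probability $e^{-\Omega(n/\log n)}$.

*Late times.* Add one ramp of length $s=\lfloor n/2\rfloor$, with the unit $x_1=1$ of weight 1 and the unit $x_s=0$ of weight 2. It is unsatisfiable. Its unique optimum is all zeros, with one violation.

Take $b=1$ and $V=\sqrt{r(Y)}$. There is a constant $c\in(0,1]$ such that $V$ has drift at most $-cV$ whenever $Y\le s-2$. At $Y=0$ this holds because the first unit fires at rate 2. At $Y=1$ it follows from strict concavity of the square root. For $2\le Y\le s-2$, the drift is at most $(2\sqrt{p(2-p)}-2)V$.

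So the drift is always at most $-cV+3\sqrt{r(s-2)}$. It follows that $\Pr[Y_t=0]\le\mathbf EV_t\le e^{-ct}+e^{-\Omega(n)}$, which is $e^{-\Omega(n)}$ for $t\ge n$.

Pad the instance with isolated atoms. Lemma A.1 now applies with $k=1$ and $\varepsilon=e^{-\Omega(n/\log n)}$. □

### B.6 Theorem 3.5

PROOF. Fix an optimum $\sigma$ with at most $k$ violations, and define good and bad constraints as in B.1. We may assume that $\sigma_v=0$ whenever $v$ has no positive unit, since switching such an atom off violates nothing new. For the current assignment $x$, let
$$U=\{v:\sigma_v=1,\ x_v=0\},\qquad W=\{v:\sigma_v=0,\ x_v=1\},$$
and let $g$ be the number of violated good constraints. Each atom of $U$ has a violated good positive unit, so $|U|\le g$. Every other violated good constraint contains an atom of $W$.

Let $\beta=4/p$ and $\Psi=|U|+\beta|W|$. Selecting a good constraint changes $\Psi$ by at most $-1$ in expectation; for an exclusion, the change is at most $-\beta p/2+1=-1$. Selecting a bad constraint changes it by at most $\beta$. So the drift is at most $-1/2$ while $g\ge\kappa k$, where $\kappa=2\beta+1$. From any assignment we thus reach $g<\kappa k$ in $O(n)$ expected flips.

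Say that *progress* occurs if $g$ reaches 0 or an atom without a positive unit is flipped. Only positive units switch atoms on, so the second event happens at most $n$ times. It suffices to show that, from $g<\kappa k$, progress occurs within $O(k)$ flips with probability $2^{-O(k)}$.

Call a flip *corrective* if its atom is in $U\cup W$. At most $k$ atoms of $W$ have a positive unit, so a run of corrective flips makes progress within $(\kappa+1)k+1$ flips. We require the following at each step.

- If $g>k$, any corrective flip. This has probability at least $p/4$.
- If $g\le k$ and $U\ne\emptyset$, a flip in $U$. This has probability at least $|U|/(2k)$. Each value $|U|\in\{1,\dots,k\}$ occurs at most once in this case.
- If $g\le k$ and $U=\emptyset$, a corrective flip in a good constraint. This has probability at least $pg/(4k)$. It strictly decreases $g$, because switching off an atom of $W$ violates only bad constraints.

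Along every such run, the product of these bounds is at least
$$(p/4)^{(\kappa+1)k+1}\cdot\frac{k!}{(2k)^k}\cdot\frac{p^kk!}{(4k)^k}=2^{-O(k)}.$$
This proves the upper bound.

For the lower bound, take $k$ copies of a three-atom path of exclusions, with a positive unit on every atom and all weights one. The unique optimum $101$ of a copy violates one unit, and selecting that unit leads to $111$. Lemma A.2, independence of the copies, and Lemma A.1 give the claim. □

### B.7 Theorem 3.6

PROOF. Let $B$ be the number of true atoms $b_i$, and let
$$\Psi=3(x_a+x_{a'})+9x_s+7x_t+\frac{8(2-p)}{p}\,B.$$
Suppose that $\ell$ is large and $2\ell/3\le B\le3\ell/4$. A greedy move then flips $s$ in $s\to b_i$, flips $t$ in $b_i\to t$, and flips $a$ in $a\to s$ (likewise for $a'$). The expected change in $\Psi$, given the selected constraint, is as follows.

| Selected constraint | Expected change |
|---|---|
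| $s\to b_i$ | $(1-p/2)(8-9)\le-1/2$ |
| $b_i\to t$ | $(1-p/2)(7-8)\le-1/2$ |
| $a\to s$ or $a'\to s$ | $6p-3\le3$ |
| $a$ or $a'$ | $3$ |
| $\neg t$ | $-7$ |

If $x_s=0$ and $x_t=1$, exactly three constraints are violated: one involving $a$, one involving $a'$, and $\neg t$. The drift is then at most $(3+3-7)/3=-1/3$. Otherwise, $j\ge\ell/4$ constraints from the first two rows are violated, along with at most three others. The drift is then at most $(6-j/2)/(j+3)\le-1/4$.

The increments of $\Psi$ are bounded, so $e^{\theta\Psi}$ is a supermartingale in this range of $B$ for a small constant $\theta>0$, as in [16]. Also, $\Psi$ differs from a fixed multiple of $B$ by $O(1)$. By optional stopping, an excursion that enters the range from below leaves it from above with probability $e^{-\Omega(n)}$.

A try starts with $B<2\ell/3$ except with probability $e^{-\Omega(n)}$, and the optimum has $B=\ell$. A union bound over tries and excursions shows that $N$ steps succeed with probability at most $N^2e^{-\Omega(n)}$. □
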